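# Higher-Order Monte Carlo Sampling Bias under Shared Systematic Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Combine module of the Microwave Uncertainty Framework summarizes $J$ repeated measurements with a shared systematic error by Monte Carlo (MC) replicates whose mean and covariance are meant to be unbiased. We ask how many cumulants can be exactly unbiased for every data distribution, when replicates are drawn independently from a distribution determined by the unordered data. For additive error the answer is of order $J$ in every dimension. We construct a resampling scheme that makes the first $\lfloor cJ\rfloor$ cumulants unbiased, where $c$ is a small absolute constant, and no construction exceeds $J$. For scalar data with normal multiplicative error of mean one and standard deviation $\tau$, more measurements eventually stop helping. As $\tau\to0$, the largest attainable order is at most $(4+o(1))\log(1/\tau)/\log\log(1/\tau)$ for all $J$, and this value is attained once $J$ exceeds a constant multiple of it. For scalar data and $J\ge3$, three is the largest order attainable under every error model.

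**Keywords**: Monte Carlo sampling, cumulants, $k$-statistics, bootstrap, systematic error, moment problem

## 1 Introduction

Metrologists propagate uncertainty by Monte Carlo in part because replicates carry more than a covariance matrix. Their skewness, kurtosis, and higher cumulants affect every later nonlinear step of an analysis. It therefore matters which of these features uncertainty software can report without bias.

The Microwave Uncertainty Framework (MUF) gives the question a definite form. Its Transform modules join $J$ repeated measurements with a shared systematic error. Its Combine module then produces replicates intended to show the location, spread, and shape of the distribution of their average. Frey, Jamroz, Koepke, Rezac, and Williams [1] formalize location and spread as two unbiasedness goals. They show that Combine's original construction meets both goals for additive and multiplicative error. They also propose an alternative that meets both for every error model as the number of replicates grows. Shape is not part of their formal goals.

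We extend their goals to cumulants of orders $1,\dots,r$ and study the largest attainable order $r^*$. The two error models that are harmless at order two turn out to behave very differently. Additive error permits an order proportional to $J$. Any nonconstant bounded or normal multiplicative error of mean one caps the order independently of $J$. For scalar data and small normal error we find the cap with its asymptotically exact constant.

Unbiased *estimators* of cumulants are classical. They are Fisher's $k$-statistics [2], and Halmos [3] proved their uniqueness. Recent work treats bias removal for moment polynomials by the iterated bootstrap [4] and unbiased central moments in multilevel models [5]. Our difficulty is that the estimates must together be the cumulants of a probability distribution.

The closest earlier constructions are variants of Efron's bootstrap [6]. Rao and Wu [7] rescale it to obtain an unbiased variance and tune the resample size to the third moment. Wild and weighted bootstraps choose their weights to match a few low-order moments [8, 9]. We know of no earlier scheme whose order of exact unbiasedness grows with $J$. Related impossibility results concern resampling variances in crossed arrays [10] and nonnegative unbiased estimators [11].

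Section 2 states the extended goals and shows that order three is always available for scalar data with $J\ge3$. Section 3 gives the construction for additive error. Section 4 gives upper and lower bounds for multiplicative error. Section 5 contains summary remarks, and the appendix contains the proofs of the lemmas.

## 2 Design goals of higher order

Let $Y_1,\dots,Y_J$, $J\ge2$, be independent data vectors of length $K$ with a common unknown distribution. The systematic error $S$ is independent of them and has a known distribution. Combine's replicates are meant to describe

$$X=\frac1J\sum_{j=1}^JF(Y_j,S).$$

We assume that $F(y,S)$ has all moments for each $y$. We write $\kappa_m$ for the $m$th cumulant (a tensor if $K>1$), $[n]$ for $\{1,\dots,n\}$, and $(n)_m$ for $n(n-1)\cdots(n-m+1)$. The symbol $\equiv$ means that two power series agree through total degree $r$. The letter $C$ denotes absolute constants that may change from line to line.

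A *construction* assigns a distribution $R_y$ to each data set $y=(y_1,\dots,y_J)$, regardless of the order of the data, and draws replicates $M_1,\dots,M_Q$ independently from $R_y$. It may use $F$ and the distribution of $S$ in any way. It has *order $r$* if

$$E\big[\kappa_m[R_Y]\big]=\kappa_m[X],\qquad m=1,\dots,r,\tag{1}$$

for every finitely supported data distribution. Equivalently, for any $Q\ge r$, the first $r$ $k$-statistics of the replicates are unbiased for the cumulants of $X$. The case $r=2$ is the pair of design goals in [1]. We let $r^*$ be the supremum of the attainable orders.

Combine's original method is a construction in this sense, and so is the $Q\to\infty$ limit of the alternative in [1]. Our upper bounds on $r^*$ use the positivity of $R_y$ only through the fact that squared polynomials have nonnegative means. They therefore also cover dependent replicates whose sample cumulants converge, as $Q\to\infty$, to nonrandom symmetric functions of the data, if those limits are to be unbiased. They do not cover procedures whose limiting cumulants vary between runs on the same data.

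*Lemma 1* (Halmos [3]): Two symmetric statistics with the same expectation under every finitely supported data distribution are equal.

The moment of $X$ of order $k$ is the expectation of a function of at most $k$ data vectors. Hence, for $m\le J$, the cumulant $\kappa_m[X]$ has a symmetric unbiased estimator $U_m$, its U-statistic. By Lemma 1, for $r\le J$ condition (1) is equivalent to

$$\kappa_m[R_y]=U_m(y)\quad\text{for all }y\text{ and all }m\le r.\tag{2}$$

In that case (1) also holds for every data distribution with $E|F(Y_1,S)|^r<\infty$.

*Proposition 1*: If $K=1$ and $J\ge3$, then $r^*\ge3$ for every $F$ and $S$.

Proposition 4 will show that three cannot be replaced by four.

*Proof*: Put $\bar F=J^{-1}\sum_jF(y_j,S)$ and $g(y_j)=E[F(y_j,S)]$. The law of total variance gives $U_2=V[\bar F]+s_g^2/J$, where $s_g^2$ is the sample variance of the $g(y_j)$. If $U_2>0$, there is a two-point distribution with cumulants $U_1,U_2,U_3$.

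If $U_2=0$, then $\bar F$ and all the $g(y_j)$ equal one constant. Subtracting it from $F$ leaves $U_3$ unchanged, so take it to be zero. Now $\kappa_3[X]=E[X^3]-3E[X^2]E[X]+2E[X]^3$. The U-statistic of the first term is $E[\bar F^3]=0$. Every summand in the U-statistics of the other two terms has a factor $g(y_j)=0$. Thus $U_3=0$, and a point mass satisfies (2). ∎

## 3 A resampling construction for additive error

For $F(y,s)=y+s$ we have $U_m=\kappa_m[S]+k_m(y)/J^{m-1}$, where $k_m$ is the $m$th $k$-statistic. Both methods in [1] represent data variability by normal noise, so here they have order two and not three. We replace that noise by a resample.

*Proposition 2*: There is an absolute constant $c>0$ with the following property. If $2\le r\le cJ$, there are random indices $I_1,\dots,I_J\in[J]$ such that, for every $K$ and every data set $y$,

$$\kappa_m\Big[\sum_{l=1}^Jy_{I_l}\Big]=Jk_m(y),\qquad m=1,\dots,r.\tag{3}$$

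Their distribution depends only on $J$ and $r$ and is invariant under relabeling of the data. At least half of the indices are uniform and independent of all the others. Consequently, for additive error and every $J\ge2$,

$$\lfloor cJ\rfloor\le r^*\le J.\tag{4}$$

The replicates are $M_q=J^{-1}\sum_lF(y_{I_l},S_q)$, with fresh indices and an independent copy $S_q$ of $S$ for each $q$. They use only the outputs that Transform already supplies.

To prove (3) we find a signed distribution with the right cumulants, show that it is positive on resamples with few ties, and repair it elsewhere. One lemma is needed.

*Lemma 2*: For integers $n\ge r\ge1$ there is a random variable $\gamma_n>0$ with $E[\gamma_n^k]=n^k/(n)_k$ for $0\le k\le r$ and $|1/\gamma_n-1|\le3\sqrt{r/n}$.

*Proof of (3)*: A symmetric tensor is determined by its one-dimensional projections, so we may take $K=1$. For $u\in\mathbb R^J$ let $\bar e_m(u)$ be the average of $u_{j_1}\cdots u_{j_m}$ over distinct indices, and put

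$$\phi_m(u)=\frac{(-1)^{m-1}}m\,\bar e_m(u),\qquad \phi=\sum_{m=1}^r\phi_m.$$

If $u_j=e^{tY_j}-1$, then $E[\bar e_m(u)]=(E[e^{tY_1}]-1)^m$. The logarithmic series and Lemma 1 therefore give $\sum_{m\le r}k_m(y)/m!\equiv\phi(w-1)$, where $w_j=e^{y_j}$.

Let $\bar w$ be the mean of the $w_j$, and put $x_j=w_j/\bar w$ and $v_j=x_j-1$, so that $\sum_jv_j=0$. Since $k_1$ is the mean and the other $k_m$ are translation invariant, translating the data by $-\log\bar w$ gives

$$\sum_{m\le r}\frac{k_m(y)}{m!}\equiv\log\bar w+\phi(v).$$

Thus (3) follows if $E\prod_lx_{I_l}\equiv e^{J\phi(v)}$ as series in $v$ on the hyperplane $\sum_jv_j=0$.

Let $\delta\le1/512$ be a small absolute constant. Put $c=\delta^2/2$ and $n=\lceil r/\delta\rceil$, so that $r\le\delta n$ and $n\le\delta J$. We use $b=\lfloor J/(2n)\rfloor$ independent blocks of $n$ indices and draw the remaining indices, at least $J/2$ of them, independently and uniformly. With $\mu=J/b\le3n$, it suffices to find a probability density $\tilde\rho$ on $[J]^n$, invariant under relabeling, with

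$$\Big\langle\tilde\rho(i)\prod_{l=1}^nx_{i_l}\Big\rangle\equiv e^{\mu\phi(v)}.\tag{5}$$

Here $\langle\cdot\rangle$ is the uniform average over $i\in[J]^n$. Put $\eta=1/128$, and take $\delta$ small enough that $\gamma=\gamma_J$ and $\theta=\gamma_n$ from Lemma 2 lie within $\eta$ of 1.

*A signed solution.* For $B\subseteq[n]$ of size $m$, $2\le m\le r$, let $a_j$ be the number of $l\in B$ with $i_l=j$, and define

$$\omega_B=-\mu\,(m-1)!\,(\theta/n)^m\,E_\gamma\prod_{j=1}^J(1-a_j\gamma).$$

For $A\subseteq[n]$ let $\Xi(A)=\sum_\pi\prod_{B\in\pi}\omega_B$. The sum is over all families $\pi$ of disjoint such subsets of $A$, including the empty family. Set $\rho(i)=E_\theta[\Xi([n])]$.

The product $\prod_j(1-a_j\gamma)$ is the sum of $(-\gamma)^{|A|}$ over the sets $A\subseteq B$ on which the $i_l$ are distinct. By Lemma 2,

$$\Big\langle E_\gamma\prod_j(1-a_j\gamma)\prod_{l\in B}x_{i_l}\Big\rangle=\sum_{k=0}^m(-1)^k\binom mk\bar e_k(x)=(-1)^m\bar e_m(v).$$

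Hence $\langle\omega_B\prod_{l\in B}x_{i_l}\rangle=m!\,(\theta/n)^m\mu\phi_m(v)$. For fixed $\theta$ these averages factor over disjoint sets.

There are $(n)_k/\prod_m(m!^{\,n_m}n_m!)$ families with $n_m$ sets of size $m$, where $k=\sum_m mn_m$. Since $\phi_1(v)=0$, the degree-$k$ part of $\langle\rho\prod_lx_{i_l}\rangle$ is $(n)_kn^{-k}E[\theta^k]$ times that of $e^{\mu\phi(v)}$. This factor is 1 for $k\le r$, so $\rho$ satisfies (5).

*Positivity when ties are few.* Call position $l$ tied if $i_l=i_{l'}$ for some $l'\ne l$. Put $\lambda_l=2/n$ if $l$ is tied and $\lambda_l=2\eta/n$ otherwise. Since $\theta^a|1-a\gamma|\le2^a$ for $a\ge1$ and $\theta|1-\gamma|\le2\eta$,

$$|\omega_B|\le3n\,(|B|-1)!\prod_{l\in B}\lambda_l.\tag{6}$$

The factor $(|B|-1)!$ counts the cycles on $B$. Comparison with the sum of $(3n)^{\text{number of cycles}}$ over permutations of $[n]$ gives, for every $i$,

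$$|\rho(i)|\le(2/n)^n\,3n(3n+1)\cdots(4n-1)\le8^n.$$

Call $i$ good if at most $\eta n$ positions are tied. In that case $\sum_l\lambda_l\le1/32$. We claim that, for good $i$, $\Xi(A)\ge\Xi(A\setminus\{l\})/2>0$ whenever $l\in A$. The induction on $|A|$ is the one familiar from polymer models and the Lovász local lemma [12]. We have

$$\Xi(A)=\Xi(A\setminus\{l\})+\sum_{l\in B\subseteq A}\omega_B\,\Xi(A\setminus B),$$

and by induction $0<\Xi(A\setminus B)\le2^{|B|-1}\Xi(A\setminus\{l\})$. By (6),

$$\sum_{B\ni l}2^{|B|-1}|\omega_B|\le3n\lambda_l\sum_{k\ge1}\Big(2\sum_{l'}\lambda_{l'}\Big)^k\le\frac6{15}<\frac12.$$

This proves the claim, so $\rho(i)\ge2^{-n}$ for good $i$.

*Repair.* Put $\Delta=\min(\rho-2^{-n},0)$. Then $|\Delta|\le9^n$, and $\Delta$ vanishes at good $i$. Let $\mathcal N_s\Delta(i)=E[\Delta(i')]$, where $i'$ keeps each coordinate of $i$ independently with probability $s$ and redraws the others uniformly, one after another. The operator $\mathcal N_s$ is self-adjoint and sends $\prod_l(1+v_{i_l})$ to $\prod_l(1+sv_{i_l})$. Replacing $\Delta$ by $\mathcal N_s\Delta$ therefore multiplies the degree-$m$ part of $\langle\Delta\prod_lx_{i_l}\rangle$ by $s^m$.

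We extrapolate in $s$, a standard device for low-degree functions on product spaces (see [13]). Let $s_k=k\delta/r$ for $0\le k\le r$, and let $\beta_k=\prod_{j\ne k}(1-s_j)/(s_k-s_j)$. Then $\sum_k\beta_ks_k^m=1$ for $0\le m\le r$, and

$$\sum_k|\beta_k|\le\frac{(2r/\delta)^r}{r!}\le(2e/\delta)^r.$$

It follows that

$$\tilde\rho=(\rho-\Delta)+\sum_{k=0}^r\beta_k\,\mathcal N_{s_k}\Delta\tag{7}$$

satisfies (5). The first term is at least $2^{-n}$ everywhere.

To bound the second term, mark a position of $i'$ if it was kept, or if its new value repeats a kept or previously redrawn value. For $s\le\delta$, any specified $k$ positions are all marked with probability at most $(s+n/J)^k\le(2\delta)^k$. Each group of tied positions has at most one unmarked member. So if $i'$ is not good, more than $n/256$ positions are marked. This has probability at most $2^n(2\delta)^{n/256}$, whatever $i$ is.

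Since $r\le n/512$, the second term of (7) is at most

$$(2e/\delta)^r\,18^n(2\delta)^{n/256}\le18^n(8e\delta)^{n/512}$$

in absolute value. This is less than $2^{-n}$ once $8e\delta<36^{-512}$. Then $\tilde\rho>0$, and the constant term of (5) gives $\langle\tilde\rho\rangle=1$. Every step respects relabeling of $[J]$. ∎

*Proof of (4)*: The replicates $M_q$ above satisfy (2) by (3), and order two is always available. This gives the lower bound. For the upper bound take Bernoulli($p$) data in one coordinate. Then $\kappa_{J+1}[X]$ is a polynomial in $p$ of degree exactly $J+1$, while the expectation of any statistic has degree at most $J$. ∎

### 3.1 An example and a ceiling for resampling

The constant $c$ from this proof is far too small for practical use. Low orders can be reached with much less data.

*Order four*: Let $J\ge12$, $A=J/(2J-2)$, and $D=J^2/(J)_4$. Define

$$\pi_2=A-A^2-\frac{(J-30)D}2,\quad\pi_3=\frac{2(J-12)D}3,\quad\pi_4=\frac{3D}2,\quad\pi_{22}=\frac{A^2}2-\frac{3JD}4.$$

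These numbers are nonnegative, and $\pi_2+3\pi_3+6\pi_4+2\pi_{22}=A<1$. Draw an ordinary bootstrap sample and make at most one of the following changes.

- With probability $\pi_k$, $k=2,3,4$, overwrite $I_2,\dots,I_k$ by $I_1$.
- With probability $\pi_{22}$, overwrite $I_2$ by $I_1$ and $I_4$ by $I_3$.

With $\nu_k=J^{-1}\sum_jv_j^k$, this gives

$$E\prod_lx_{I_l}=1+A\nu_2+(\pi_3+4\pi_4)\nu_3+\pi_4\nu_4+\pi_{22}\nu_2^2.$$

For $r=4$, Newton's identities give

$$J\phi(v)=A\nu_2+\tfrac23(J-3)D\nu_3+\tfrac32D\nu_4-\tfrac34JD\nu_2^2.$$

The exponential of the second display agrees with the first through degree four, so (3) holds with $r=4$.

In the other direction, resampling cannot reach the upper bound in (4) for large $J$.

*Proposition 3*: If random indices satisfy (3) with $r\le J$, then $r\le J/2+O(J^{1/3})$.

*Proof*: Take $y=(1,1,0,\dots,0)$ and let $N=\sum_ly_{I_l}$, a nonnegative integer. By (3) and the formula for $\phi$,

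$$E[(1+u)^N]\equiv\exp\big(2u-u^2/(J-1)\big).$$

Hence $0\le E[(N)_m]=(J-1)^{-m/2}H_m(\sqrt{J-1})$ for $m\le r$, where $H_m$ is the Hermite polynomial. Because the zeros of successive $H_m$ interlace, $\sqrt{J-1}$ must be at least the largest zero of $H_r$. That zero is $\sqrt{2r+1}-O(r^{-1/6})$ [14, §6.32]. ∎

## 4 Limits under multiplicative error

In this section $K=1$, $F(y,s)=ys$, and $E[S]=1$. The error $S$ is bounded or normal, and $G(t)=E[e^{tS}]$. The obstruction comes from a data set in which one measurement differs from the rest and the total is zero.

*Lemma 3*: If a construction of order $r$ exists, then $r<2J$, and

$$H(t)=G(t)\exp\Big(\frac1{G(t)}-1\Big)\tag{8}$$

agrees through degree $r$ with the moment generating series of a distribution.

The function $H$ does not involve $J$, which is why more data cannot remove the obstruction.

### 4.1 Bounded error and large normal error

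*Proposition 4*: (a) If $S$ is bounded and not constant, then $r^*$ is bounded independently of $J$. (b) If $S\sim\mathrm N(1,\tau^2)$ with $\tau^4>1/3$, then $r^*=3$ for every $J\ge3$.

*Proof*: (a) Otherwise Lemma 3 makes every Hankel matrix of the sequence $H^{(m)}(0)$ positive semidefinite. By Hamburger's theorem [15], $H$ is then, near zero, the moment generating function of a distribution. A finite endpoint of the interval of convergence of a moment generating function is a singular point [16, §7.1]. Since $H$ is analytic at every real $t$, it must extend to an entire function.

However, $G$ is entire of exponential type and is not of the form $e^{at}$. By Hadamard's factorization theorem it has a complex zero. At that zero $H$ has an essential singularity, a contradiction.

(b) Expanding $\log H$ gives $\kappa_2=1$, $\kappa_3=3\tau^2-1$, and $\kappa_4=3\tau^4-6\tau^2+1$. For unit variance, Pearson's inequality states that $\kappa_4+2-\kappa_3^2\ge0$. Here the left side is $2-6\tau^4<0$. Thus $r^*\le3$, and Proposition 1 gives equality. ∎

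### 4.2 Small normal error

Put $\ell=\log(1/\tau)/\log\log(1/\tau)$, and let $c$ be the constant from the proof of Proposition 2.

*Proposition 5*: Let $S\sim\mathrm N(1,\tau^2)$. For each $\varepsilon\in(0,1)$ there is $\tau_0>0$ such that, for $0<\tau<\tau_0$ and every $J\ge2$,

$$r^*\le\min\{2J,(4+\varepsilon)\ell\}\tag{9}$$

and

$$r^*\ge\big\lfloor\min\{cJ,(4-\varepsilon)\ell\}\big\rfloor.\tag{10}$$

In particular $r^*=(4+o(1))\ell$ as $\tau\to0$, uniformly over $J\ge4\ell/c$. Both proofs rest on the fact that $d\sim\alpha\ell$ implies $d!=\tau^{-\alpha+o(1)}$ and $C^d=\tau^{o(1)}$.

*Proof of (9)*: The bound $2J$ is in Lemma 3. For the other bound, let $N$ be Poisson with mean 1. From (8),

$$e^tH(-t)=E\exp\big(Nt+(1-N)\tau^2t^2/2\big).$$

This is a formal mixture of normal distributions whose variances are negative for $N\ge2$. Its moment functional is

$$\mathcal L(f)=\sum_{j\ge0}\frac{\tau^{2j}}{2^jj!}\,E\big[(1-N)^jf^{(2j)}(N)\big].\tag{11}$$

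By Lemma 3, order $r$ requires $\mathcal L(h^2)\ge0$ for every real polynomial $h$ with $2\deg h\le r$. We take

$$h(x)=x\binom xd,\qquad d=\lceil(2+\varepsilon/4)\ell\rceil.$$

This polynomial vanishes at $0,\dots,d-1$, and it has $h'(0)=0$ and $|h'(2)|\ge d^{-3}$. For an integer $k\ge0$ and complex $z$ with $|z-k|\le1$,

$$|h(z)|\le(k+1)\binom{k+d}d\le2^d4^k.$$

Cauchy's estimates give $|h''(k)|\le2^{d+1}4^k$ and $|(h^2)^{(2j)}(k)|\le(2j)!\,4^d16^k$. We now bound the terms of (11) for $f=h^2$.

- The term $j=0$ is at most $4^d\sum_{k\ge d}16^k/k!\le C^d/d!$.
- The term $j=1$ is $\tau^2E[(1-N)(h'(N)^2+h(N)h''(N))]$. The part with $hh''$ involves only $N\ge d$ and is at most $C^d/d!$. Since $h'(0)=0$, the part with $h'^2$ is at most its contribution from $N=2$, which is at most $-\tau^2d^{-6}/6$.
- For $2\le j\le d+1$, the inequality $|1-N|^j\le j!\,e^{N+1}$ bounds the term by $C4^d(2j^2\tau^2)^j$. For small $\tau$ these bounds sum to at most $C^d\tau^4$.

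Therefore

$$\mathcal L(h^2)\le\tau^{2+\varepsilon/4+o(1)}-\tau^{2+o(1)}+\tau^{4+o(1)}<0$$

for small $\tau$. Hence $r^*<2d+2\le(4+\varepsilon)\ell$. ∎

For (10) we show that the required moments differ by a term of order $\tau^2$ from those of a resample multiplied by $S$. The next lemma shows that the resample's moments can absorb such a change. For a polynomial $h$ write $|h|_*=\sum_k|h^{(k)}(0)|$.

*Lemma 4*: Let $\sum_{j=1}^Jz_j=0$ and $\sum_{j=1}^Jz_j^2=1$. Let $T_0$ be a sum of $n$ independent uniform draws from the $z_j$, where $J/2\le n\le J$. If $1\le d\le n$ and $h$ is a real polynomial of degree at most $d$, then

$$|h|_*^2\le C^d\,d!\,E[h(T_0)^2].$$

The same inequality holds for all $d\ge1$ if $T_0$ is standard normal.

*Proof of (10)*: Let $r$ be the right side of (10). We may assume $r\ge2$. Put $d=\lfloor r/2\rfloor$. We must show that $U_1(y),\dots,U_r(y)$ are the cumulants of a distribution for each $y$.

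For constant data the distribution of $y_1S$ works. Otherwise put $z_j=y_j-\bar y$. Since $U_m$ is homogeneous of degree $m$, we may assume $\sum_jz_j^2=1$. From now on we treat $\bar y$, $a=J\bar y$, $b=\tau a$, and $\sigma=\sqrt{1+b^2}$ as fixed constants.

Write $S=1+\tau Z$. For a bounded variable $T$ independent of $Z$, with cumulant generating function $\Lambda$, consider

$$W(T)=\frac{S(a+T)-a}\sigma=\frac{T+(b+\tau T)Z}\sigma.$$

Integrating over $Z$ and putting $s=t/\sigma+\tau bt^2/\sigma^2$, we find its cumulant series to be

$$\frac{b^2t^2}{2\sigma^2}+\Lambda(s)+\sum_{j\ge1}\frac1{j!}\Big(\frac{\tau^2t^2}{2\sigma^2}\Big)^j\sum_{\pi\in\Pi_j}\prod_{B\in\pi}\Lambda^{(|B|)}(s).\tag{12}$$

The inner sum is the $j$th cumulant of $T^2$ after tilting by $e^{sT}$. By the Leonov–Shiryaev formula [17], $\Pi_j$ consists of the partitions of $[2j]$ that connect the pairs $\{1,2\},\dots,\{2j-1,2j\}$.

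We use (12) twice.

- Take $T=\sum_j(Y_j-\bar y)$, and replace each coefficient through degree $r$ by its U-statistic evaluated at $y$. This gives the series $\Gamma_U$ that (2) prescribes for $(JM_q-a)/\sigma$.
- Take $T=T^*=\sum_lz_{I_l}$, with the indices of Proposition 2. This gives the cumulant series $\Gamma_W$ of the random variable $W=W(T^*)$.

By (3), these two series differ through degree $r$ only in the sum over $j$.

*The two series are close.* In the first use,

$$\Lambda(s)=J\log\Big(1+\frac1J\sum_{k\ge1}\alpha_k\frac{s^k}{k!}\Big),\qquad\alpha_k=JE[(Y_1-\bar y)^k].$$

For $m\le r$, the U-statistic of $\alpha_{k_1}\cdots\alpha_{k_m}$ is $J^m/(J)_m$ times the sum of $z_{j_1}^{k_1}\cdots z_{j_m}^{k_m}$ over distinct indices. By inclusion–exclusion, that sum is a signed sum of $m!$ products of power sums of $z$, one for each permutation of $[m]$. Each power sum is at most 1 in absolute value. The U-statistic is therefore at most $J^m/\binom Jm\le r^m$ in absolute value.

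It follows that in both uses the coefficients of (12) through degree $r$ are dominated, term by term, by those obtained on replacing $b$ by $|b|$ and $\Lambda$ by

$$\Lambda_+(s)=-J\log\big(1-r(e^s-1)/J\big).$$

We have $\Lambda_+(1/3)\le r$, and hence $\Lambda_+^{(k)}(1/6)\le r\,k!\,6^k$.

Use the submultiplicative norm $\|\sum_m f_mt^m\|=\sum_{m\le r}|f_m|12^{-m}$ on series truncated at degree $r$. Then $\|s\|\le1/6$. Only terms with $2j\le r$ matter, and $|\Pi_j|\le(2j)^{2j}$. So the $j$th term of the sum in (12) has norm at most

$$(\tau^2/288)^j\,(2j)^{2j}\,r^{2j}\,(2j)!\,6^{2j}\le(\tau^2r^6/8)^j.$$

For small $\tau$ this gives $\|\Gamma_U-\Gamma_W\|\le\tau^2r^6\le1$ and $\|\Gamma_W\|\le r+2$. Therefore $\|e^{\Gamma_U}-e^{\Gamma_W}\|\le C^r\tau^2$.

Let $\mathcal L_U$ be the moment functional of $e^{\Gamma_U}$. Then $|\mathcal L_U(x^m)-E[W^m]|\le C^r\tau^2m!$ for $m\le r$. Since $(k+l)!\le2^rk!\,l!$ for $k,l\le d$, we obtain

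$$\big|\mathcal L_U(h^2)-E[h(W)^2]\big|\le C^r\tau^2|h|_*^2\qquad(\deg h\le d).\tag{13}$$

*The prescribed moments are positive definite.* By Taylor's formula, $|h|_*\le C^d|h(\alpha+\beta\,\cdot)|_*$ whenever $|\alpha|\le4$ and $1/4\le|\beta|\le4$. Write $T^*=T_0+T_1$, where $T_0$ collects the independent uniform draws in Proposition 2. Both $T^*$ and $T_1$ have mean zero and variance at most $J/(J-1)\le2$.

- If $|b|\le1$, condition on $(Z,T_1)$ with $|Z|\le1$ and $|T_1|\le2$. Then $W=\alpha+\beta T_0$.
- If $|b|>1$, condition on $T^*$ with $|T^*|\le2$. Then $W=\alpha+\beta Z$.

In each case the conditioning event has probability at least $1/4$, and for small $\tau$ the numbers $\alpha,\beta$ lie in the stated ranges. Lemma 4 gives $E[h(W)^2]\ge|h|_*^2/(C^dd!)$. With (13),

$$\mathcal L_U(h^2)\ge\Big(\frac1{C^dd!}-C^r\tau^2\Big)|h|_*^2.$$

Since $d\le(2-\varepsilon/2)\ell$, the bracket is positive for small $\tau$, uniformly in $y$ and $J$.

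A moment sequence through degree $2d+1$ that is positive definite on polynomials of degree at most $d$ is realized by its $(d+1)$-point Gauss quadrature [15]. If $r=2d$, we first set the moment of degree $2d+1$ to zero. Undoing the affine change of variable gives a distribution $R_y$ that is symmetric in the data and satisfies (2). ∎

## 5 Summary remarks

The design goals in [1] stop at the covariance. For scalar data with $J\ge3$ they can always be extended to the third cumulant, and in general no further. For additive error they can be extended to an order proportional to $J$, in any dimension, by resampling Transform's outputs. An explicit scheme reaches order four for $J\ge12$. For scalar data with small normal multiplicative error, the size of the error sets the limit, which is $(4+o(1))\log(1/\tau)/\log\log(1/\tau)$ when enough data are available.

These results concern exact unbiasedness within the class of constructions in Sect. 2. They do not measure how large the bias must be beyond order $r^*$, and the constructions of Propositions 2 and 5 are existence results rather than efficient algorithms. We have also not determined the best constant in (3). Proposition 3 shows that it is at most $1/2$.

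## Appendix

*Proof of Lemma 1*: Place probabilities $p_1,\dots,p_k$ on distinct points. The expected difference of the two statistics is a homogeneous polynomial of degree $J$ in the $p_i$. It vanishes on the simplex and hence identically. Its coefficients are positive multiples of the values of the difference. ∎

*Proof of Lemma 2*: Let $x_i$ and $\lambda_i>0$ be the nodes and weights of the $r$-point Gauss quadrature for the weight $x^{n-r}e^{-x}/n!$ on $(0,\infty)$. The rule is exact through degree $2r-1\ge r$, so $\sum_i\lambda_ix_i^{r-k}=1/(n)_k$ for $0\le k\le r$. Let $\gamma_n=n/x_i$ with probability $\lambda_ix_i^r$. This variable has the stated moments.

The nodes are the eigenvalues of the tridiagonal matrix of the Laguerre recurrence [14, §5.1]. Its diagonal entries are $n-r+2i+1$ for $0\le i<r$, and its off-diagonal entries are $\sqrt{i(i+n-r)}$ for $1\le i<r$. Gershgorin's theorem gives $|x_i-n|\le r+2\sqrt{rn}\le3\sqrt{rn}$. ∎

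*Proof of Lemma 3*: Let $Y_j$ equal $1/J-1$ with probability $p$ and $1/J$ otherwise. Then $JX=(1-N)S$ with $N$ binomial$(J,p)$. Let $\Gamma_k$ be the cumulant series of $JM_q$ when $k$ of the data equal $1/J-1$. Condition (1) reads

$$\sum_{k=0}^J\binom Jkp^k(1-p)^{J-k}\,\Gamma_k(t)\equiv\log E\big[G((1-N)t)\big].$$

Setting $p=0$ gives $\Gamma_0\equiv\log G$. Differentiating at $p=0$ gives $\Gamma_1-\Gamma_0\equiv(1-G)/G$. Thus $\Gamma_1\equiv\log H$.

For Bernoulli($p$) data, the cumulant series of $JX$ is $\log E[(1+p(e^{tS}-1))^J]$. Its coefficient of $p^mt^m$ is the coefficient of $t^m$ in $\log E[(1+tS)^J]$. By (1) this must vanish for $J<m\le r$.

Since $E[S]=1$, we can write $E[(1+tS)^J]=\prod_i(1+\alpha_it)$ with between 1 and $J$ nonzero complex numbers $\alpha_i$. If $r\ge2J$, then $\sum_i\alpha_i^m=0$ for $J$ consecutive values of $m$. This contradicts the nonsingularity of the Vandermonde matrix of the distinct $\alpha_i$. ∎

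*Proof of Lemma 4*: Let $\xi_1,\dots,\xi_n$ be the draws, and put

$$V_k=J^k\binom nk^{-1}\sum_{|A|=k}\ \prod_{l\in A}\xi_l.$$

The summands are orthogonal, so $E[V_k^2]=J^k/\binom nk\le(2d)^d$ for $0\le k\le d$. With $g(t)=E[e^{t\xi_1}]$ and $\psi=Jg'/g$,

$$E[e^{tT_0}V_k]=g(t)^n\psi(t)^k.$$

For complex $|t|\le1/2$ we have $|g(t)-1|\le|t|^2/J$ and $|Jg'(t)-t|\le|t|^2$. Hence $|g^{-n}|\le C$ and $|\psi(t)-t|\le C|t|^2$ there. By Rouché's theorem, $\psi$ has an analytic inverse on a disc about zero whose radius is an absolute constant, with values in $|t|\le1/2$. Cauchy's estimates then give, near zero,

$$t^jg(t)^{-n}=\sum_{k\ge j}c_{jk}\,\psi(t)^k,\qquad|c_{jk}|\le C^{k+1}.$$

Multiply by $g^n$ and apply $h(\partial_t)$ at $t=0$. The terms with $k>d$ vanish, leaving

$$h^{(j)}(0)=\sum_{k=j}^dc_{jk}\,E[h(T_0)V_k].$$

The Cauchy–Schwarz inequality and $d^d\le e^dd!$ prove the first assertion. For the normal case take $J$ even, $z_j=\pm J^{-1/2}$, and $n=J\to\infty$. All moments of $T_0$ then converge to the standard normal moments. ∎
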